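# Gradient descent on the line: convergence is decidable, acceleration is not

Claude

*Autonomous unpublished manuscript*

## Abstract

For gradient descent with a periodic schedule of positive rational steps, no algorithm decides whether the worst-case linear rate on smooth strongly convex functions of one variable lies below a given threshold. This holds for every fixed rational condition number greater than one and every fixed rational threshold just below one. For condition numbers at least $400^5$, the threshold can be the rate of the best constant step, so it is undecidable whether a schedule accelerates on the line. Convergence itself is decidable: it is determined by the first two periods, and deciding it is coNP-complete. Without strong convexity, the scalar worst-case objective value of an $N$-step schedule is NP-hard to approximate within a factor $N^{1-\eta}$, for every fixed $\eta>0$. The reductions store data in the derivative of the objective and test that data with gradient steps alone.

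## 1 Introduction

For a rational $\mu\in[0,1)$, write $\mathcal F_\mu$ for the differentiable functions $f:\mathbf R\to\mathbf R$ such that $f(0)=f'(0)=0$ and all secant slopes of $f'$ lie in $[\mu,1]$. Up to translation, these are the 1-smooth, $\mu$-strongly convex functions on the line that have a minimizer. A *schedule* is a list $h=(h_1,\dots,h_N)$ of positive rationals. It generates the iterates

$$x_{k+1}=x_k-h_{k+1}f'(x_k). \tag{1}$$

Its worst case on convex functions is

$$W(h)=\sup\{f(x_N): f\in\mathcal F_0,\ |x_0|\le1\}. \tag{2}$$

When $\mu>0$, we repeat the schedule periodically and put

$$C_T(h)=\sup\{|x_{TN}|: f\in\mathcal F_\mu,\ x_0=1\},\qquad \operatorname{rate}_\mu(h)=\inf_{T\ge1}C_T(h)^{1/(TN)}. \tag{3}$$

The class is invariant under $f\mapsto f(c\,\cdot)/c^2$ for $c\ne0$. Hence $C_T$ is submultiplicative, and the infimum is also a limit. The best constant step, $2/(1+\mu)$, has rate $(1-\mu)/(1+\mu)$. A schedule *accelerates* if its rate is smaller.

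The main result is Theorem 8. For fixed rationals $\mu\in(0,1)$ and $r$ with $1-\mu^{4/5}/200\le r<1$, no algorithm decides whether $\operatorname{rate}_\mu(h)<r$. In particular, acceleration is undecidable when $\mu\le400^{-5}$. The restriction $r<1$ is necessary, because Theorem 1 decides the case $r=1$ from two periods. Theorem 6 shows that this case is coNP-complete, and that it is NP-hard to distinguish $W(h)=1/2$ from $W(h)\le N^{\eta-1}$.

These results concern one variable, and therefore also separable functions in any dimension. They make no claim about general functions in higher dimensions. Theorem 8 concerns exact comparison with $r$, rather than approximation of the rate.

The difficulty is that (1) offers almost nothing to compute with. Its state is one number, each step points toward the minimizer, and the function is chosen adversarially. We build schedules that nearly maximize their output on $x^2/2$. To attain the maximum, a function must deviate from this quadratic on short intervals whose lengths solve a prescribed system of constraints. As the iterates shrink, successive scales hold successive configurations of a Turing machine.

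Performance estimation [2, 3] expresses a finite-horizon worst case as a semidefinite program when the dimension is at least $N+2$. Bell [1] proved that the scalar value can be strictly below the planar one, and computed it by enumerating the orders of the iterates. Theorem 6 shows that no polynomial-time method can replace that enumeration unless P = NP. Goujaud, Taylor, and Dieuleveut met a similar enumeration when searching for scalar heavy-ball cycles [4], following their use of cycles as certificates of nonconvergence [5]. Periodic long steps and their accelerated rates were studied by Grimmer [6] and by Altschuler and Parrilo [7]. Undecidability is known for the stability of piecewise affine maps of the plane [11] and for the boundedness of matrix products [12]. Those reductions use a state with several coordinates and specify the maps that act on it. Like [11], we start from Hooper's theorem [10], but our only input is a list of positive step sizes.

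## 2 A two-period test for convergence

Write $F$ for the map $x_0\mapsto x_N$, which depends on $f$ and $h$. The class $\mathcal F_\mu$ is convex, and it is compact under locally uniform convergence of derivatives. The iterates depend continuously on $f$, so the suprema in (2) and (3) are attained. The next proof adapts Coppel's criterion for interval maps without two-cycles [9].

**Theorem 1 (Two periods decide convergence).** *For $\mu>0$, the following are equivalent.*

1. $\operatorname{rate}_\mu(h)<1$.
2. *For every $f\in\mathcal F_\mu$, every trajectory of the periodic schedule tends to zero.*
3. *For every $f\in\mathcal F_\mu$, one has $F(F(1))<1$.*

*Deciding these conditions belongs to coNP. Moreover, each $C_T(h)$ is a computable rational number.*

*Proof.* Clearly 1 implies 2. Assume 2. The values $F(F(1))$ form an interval, since $\mathcal F_\mu$ is connected. This interval omits 1, and the quadratic $x^2/2$ supplies a value below 1. This gives 3.

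Assume 3 and fix $f$. By scaling, $F(F(x))/x<1$ for all $x\ne0$. Thus $F$ has no nonzero fixed point, and $F(x)/x-1$ has constant sign on each half-line. That sign is negative, since otherwise $F(F(x))/x>1$. Hence the continuous function

$$\psi(a)=\max_{0\le y\le a}\max\{F(y),F(F(y))\}$$

satisfies $\psi(a)<a$ for $a>0$.

Let $a$ be a positive term of an orbit of $F$. Any negative terms that directly follow it increase, so they lie in $[F(a),0]\subset F([0,a])$. The next positive term is therefore at most $\psi(a)$. If there are infinitely many positive terms, they tend to zero. The same holds for negative terms, so the orbit converges.

By compactness, there is a $T_0$ such that every orbit from 1, for every $f$, enters $(-1/2,1/2)$ within $T_0$ periods. Scaling gives $C_T\le\max\{1,C_1\}^{T_0}2^{-\lfloor T/T_0\rfloor}$, which proves 1.

For the last assertions we use the order polytopes of [1, Section 3.1]. The iterates are affine in the sampled derivatives $g_i$. Order the iterates together with the origin, whose derivative is zero. For adjacent points impose

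$$\mu(x_j-x_i)\le g_j-g_i\le x_j-x_i.$$

By linear interpolation of $f'$, the union of these polytopes describes exactly the possible trajectories. Finitely many linear programs compute $C_T$. A single order certifies the failure of 3, and a linear program checks it. $\square$

## 3 Blocks of positive steps

Put

$$q=1-\mu,\qquad u(x)=x-f'(x),\qquad U=|u|,\qquad G=|f'|.$$

Then $f\in\mathcal F_\mu$ exactly when $u$ is nondecreasing and $q$-Lipschitz with $u(0)=0$. A step of size $h$ maps $x$ to $x'=(1-h)x+hu(x)$. On each half-line, $U$ and $G$ are nondecreasing in $|x|$, and $U+G=|x|$.

A trajectory that reaches zero stays there, so we disregard such trajectories in upper bounds. A step *crosses* if $xx'<0$. We have

$$
\begin{aligned}
|x'|&=(h-1)|x|-hU(x)\le(h-1)G(x)&&\text{if the step crosses},\\
|x'|&=|x|-hG(x),\quad G(x')\le G(x)&&\text{otherwise}.
\end{aligned}\tag{4}
$$

Steps with $h\le1$ never cross, and steps with $h\le2$ never increase $|x|$. A trajectory is *regular* if all its steps with $h>1$ cross.

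### 3.1 Reflections

A *reflection* is a step of size 2. It lowers $|x|$ by $2U(x)$ if it crosses, and by $2G(x)$ otherwise.

**Lemma 2 (Repeated reflections).** *Let $n\ge12$ be even, and let $x_0,\dots,x_n$ be generated by reflections. Put $z=|x_n|$, $v=U(x_n)$, and $g=G(x_n)$.*

(i) *If the trajectory is regular, then $z+(n-\omega)v\le|x_0|-\omega U(x_0)$ for $0\le\omega\le1$.*

(ii) *If it is irregular, then $\min\{z+nv,(n+1)g\}\le\frac23|x_0|$.*

(iii) *If it is irregular, $\mu>0$, and $n\ge12/\mu^3$, then $z+nv\le(1-\mu/3)|x_0|$.*

*Proof.* In (i), the even iterates lie on one side of zero. Hence $|x_0|-z\ge2U(x_0)+(n-2)v$, and $U(x_0)\ge v$ gives the claim.

For (ii), let $x_k\mapsto x_{k+1}$ be the last step that does not cross. By symmetry, assume $x_k>0$. Put $c=\min\{z,G(x_{k+1})\}$, so that $U(x_k)=x_{k+1}+G(x_k)\ge z+c$. A step with index $j\le k$ lowers $|x|$ by at least the following amount.

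| | crosses | does not cross |
|---|---|---|
| $x_j>0$ | $2(z+c)$ | $2c$ |
| $x_j<0$ | $0$ | $2z$ |

For the last entry, some later step crosses from a negative point $x_i$, and $G(x_j)\ge G(x_i)\ge|x_{i+1}|\ge z$. Crossings alternate in direction, so

$$|x_0|\ge x_k+2\max\{k-1,0\}\,c. \tag{5}$$

Suppose $k<n-1$. The next step crosses, so $G(x_{k+1})=(x_{k+1}+|x_{k+2}|)/2$. Thus $c=z\ge v$ and $x_k\ge2x_{k+1}$. All the remaining steps cross, which gives $x_{k+1}\ge z+(n-k-2)v$. By (5),

$$|x_0|\ge2z+2(n-3)v\ge\tfrac32(z+nv).$$

This proves (ii) and (iii) in this case.

Suppose $k=n-1$. Then $c=g$ and $x_k\ge3g$. By (5), $|x_0|\ge(2n-1)g\ge\frac32(n+1)g$, which proves (ii).

For (iii), a positive step that does not cross lowers $|x|$ by at least $2\mu x_j\ge2\mu z$. The decrease is at least $z$ unless $x_j<z/(2\mu)$, and there are at most $1/(4\mu^2)$ such exceptions. Counting all $n$ steps with the table gives $|x_0|\ge(n-1/(4\mu^2))z$. Also $z+nv\le(1+n-n\mu)z$. Since $1+1/(4\mu^2)\le2n\mu/3$, the claim follows. $\square$

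### 3.2 Reading the derivative

The *descent* $D_\omega$ consists of $n$ reflections followed by the step $(n-\omega)/(n+1-\omega)$. Its output is

$$\frac{x_n+(n-\omega)u(x_n)}{n+1-\omega}.$$

A descent from $x^\circ>0$ is *flat* if $u$ vanishes on the negative half-line and is constant on $[x^\circ-nu(x^\circ),x^\circ]\subset(0,\infty)$. Its output is then exactly $(x^\circ-\omega u(x^\circ))/(n+1-\omega)$. By Lemma 2(i), the same expression bounds the output of every regular descent from $x^\circ$.

We use three blocks, with $0\le\omega\le1/2$ and $0<\varepsilon\le1/2$. Each has a nominal factor $\nu$.

| Block | Steps | $\nu$ | Bound on a regular output from $x>0$ |
|---|---|---|---|
| read with coefficient $-\omega$ | $D_\omega$ | $\frac1{n+1-\omega}$ | $\nu(x-\omega u(x))$ |
| read with coefficient $\omega>0$ | $\frac{\omega}{1+\omega}$, then $D_0$ | $\frac1{(1+\omega)(n+1)}$ | $\nu(x+\omega u(x))$ |
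| slope test | $\varepsilon$, then $D_\omega$ with $\omega=\frac{\varepsilon}{1+q\varepsilon}$ | $\frac{1-\omega}{n+1-\omega}$ | $\nu(x-\frac\varepsilon2\Gamma(x))$ |

Here

$$\Gamma(x)=q\varepsilon f'(x)-u(x)+u(x-\varepsilon f'(x))\ge0. \tag{6}$$

Thus $\Gamma(x)=0$ exactly when $u$ has slope $q$ on $[x-\varepsilon f'(x),x]$. The last row follows from $\omega\ge\varepsilon/2$ and the identity

$$x^\circ-\omega u(x^\circ)=(1-\omega)x-\omega\Gamma(x),\qquad x^\circ=x-\varepsilon f'(x).$$

The tabulated bounds are attained when the descent is flat and, in the last row, $\Gamma(x)=0$.

We also need bounds that hold on all trajectories. Let $x^\circ$ be the input of the descent in one of these blocks, and let $x^+$ be its output. Then $|x^\circ|\le|x|$ and $G(x^+)\le\min\{|x^+|,G(x_n)\}$. Lemma 2 gives

$$G(x^+)\le(1+2\omega)\nu|x^\circ|,\quad\text{with an extra factor }\tfrac23\text{ if the block is irregular}. \tag{7}$$

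When $\mu>0$ and $n\ge12/\mu^3$, it also gives

$$|x^+|\le(1+2\omega)\nu|x^\circ|,\quad\text{with an extra factor }1-\tfrac\mu3\text{ if the block is irregular}. \tag{8}$$

### 3.3 A fast halving block

The next block is a rational variant of the silver recursion [7], with some slack. Its invariant is a scalar analogue of s-composability [8].

**Lemma 3 (Fast halving).** *For $\mu>0$ there is an explicit block $E$ of rational steps $h_i>1$, of even length less than $4\mu^{-4/5}$, such that $\prod_i(1-h_i)=1/2$ and all partial products have magnitude at most one. For every $f\in\mathcal F_\mu$,*

$$|E(x)|\le\tfrac12|x|,\quad\textit{with an extra factor }\tfrac{144}{145}\textit{ if the trajectory is irregular}.$$

*Proof.* Put $\Lambda_j=(12/5)^j$. Let $S_0$ be empty and let $S_{j+1}=(S_j,\,1+\frac5{12}\Lambda_j,\,S_j)$. We show that $z=S_j(x)$ satisfies

$$G(z)\le G(x),\qquad |z|+(\Lambda_j-1)G(z)\le|x|, \tag{9}$$

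and that $\Lambda_jG(z)\le\frac{144}{145}|x|$ on irregular trajectories. Note that (9) implies $\Lambda_jG(z)\le|x|$.

The case $j=0$ is trivial. For $S_{j+1}$, let $y$ and $y'$ be the input and output of the middle step. If that step crosses, then

$$\Lambda_{j+1}G(z)\le|z|+(\Lambda_{j+1}-1)G(z)\le\tfrac{12}5|y'|\le\Lambda_jG(y)\le|x|.$$

This gives (9). If either copy of $S_j$ is irregular, its improved bound supplies the factor $144/145$.

If the middle step does not cross, then $G(z)\le G(y')\le G(y)\le G(x)$, and

$$|x|\ge|y'|+\tfrac{17}{12}\Lambda_jG(y)\ge|z|+\left(\tfrac{145}{144}\Lambda_{j+1}-1\right)G(z).$$

This completes the induction.

Take the least $j$ with $\Lambda_j\ge2/\mu$, and set $E=(S_j,1+\Lambda_j/2)$. The last step exceeds $1/\mu$ and therefore crosses. The bounds on $E$ follow from (4). Since $2<(12/5)^{4/5}$, the length is $2^j<2(2/\mu)^{4/5}<4\mu^{-4/5}$. By induction, the product for $S_j$ has magnitude $1/\Lambda_j$ and its partial products have magnitude at most one. This gives the claims about products. $\square$

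## 4 Programs that test a derivative

### 4.1 Systems, sites, and instructions

A *system* has nonnegative variables $z_0,z_1,\dots$, homogeneous rational linear inequalities $A(z)\ge0$, and *exclusions* $z_iz_j=0$. A *solution* satisfies these conditions with $z_0=1$. We scale the inequalities so that their coefficients have magnitude at most one, and assume that every variable occurs in some inequality.

We convert a system into a program of $R$ instructions. The program uses positive rationals

$$\Delta\le10^{-4}R^{-2},\qquad \tau=\frac{\Delta}{100R},\qquad \varepsilon\le\frac{\tau}{100nR}. \tag{10}$$

The number $R$ does not depend on these parameters. It is polynomial in the size of the system and exceeds the number of variables.

For each exclusion, add two *flag* variables $z_{ij},z_{ji}$ and the inequalities

$$z_{ij}\ge q\tau z_i,\qquad z_{ji}\ge q\tau z_j. \tag{11}$$

Give each variable a *site*: $z_0$ has site 1, and the others have sites $1+10\Delta,1+20\Delta,\dots$. In Section 6, four variables that occur in no exclusion will have much larger sites. This does not affect the present section.

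Write $s[i]=s(1+i\Delta)$. For a given function $u$, the *mass* of a variable with site $s$ is

$$\frac{u(s[2])-u(s[-2])}{s}\ge0. \tag{12}$$

Let $m$ be the vector of masses, indexed like the variables.

A *read instruction* is a triple $(a,w,\theta)$ consisting of an address, a weight, and a reference point. Reads occur in the following pairs.

| Routine | First read | Second read |
|---|---|---|
| add$(s,c)$, $c>0$ | $(s[1],\,c/s,\,s[2])$ | $(s[-1],\,-c/s,\,s[-2])$ |
| add$(s,c)$, $c<0$ | $(s[3],\,c/s,\,s[2])$ | $(s[-3],\,-c/s,\,s[-2])$ |
| right$(s)$ | $(s,\,\tau/s,\,s[2])$ | $(s[3],\,-\tau/s,\,s[2])$ |
| left$(s)$ | $(s,\,-\tau/s,\,s[-2])$ | $(s[-3],\,\tau/s,\,s[-2])$ |

The address is below the reference when the weight is positive, and above it when the weight is negative. Call the first read of right$(s)$ or left$(s)$ a *probe*.

For a linear form $A=\sum_iA_iz_i$, let $s_i$ be the site of $z_i$. The routine test$(s,A)$ performs add$(s_i,\tau A_i)$ for every nonzero coefficient, then right$(s)$, and then add$(s_i,-\tau A_i)$ for the same coefficients. The program has three parts:

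1. right$(1)$, a slope test with address 1, and right$(1)$ again;
2. test$(1,A)$ for each inequality, including those in (11);
3. left$(s)$ and test$(s,z_i-z_j)$ for each flag $z_{ij}$, where $s$ is its site.

Number the instructions $0,\dots,R-1$. Define the *load* by summing over the earlier reads:

$$L_k=\sum_{j<k}w_ju(\theta_j).$$

An add routine changes the load by $c$ times a mass, while the other pairs leave it unchanged. Hence $L_R=0$. The load is $\tau A(m)$ at the probe of test$(s,A)$. It is zero at all other probes and at the slope test.

### 4.2 Runs with small loss

A *run* of the program consists of numbers $Y_0\le1,Y_1,\dots,Y_R$ and points $\xi_k$ with $|\xi_k/a_k-1|\le\Delta/2$, such that

$$
\begin{aligned}
Y_{k+1}&\le Y_k+w_ku(\xi_k)&&\text{at each read},\\
Y_{k+1}&\le Y_k-\tfrac\varepsilon4\Gamma(\xi_k),\quad f'(\xi_k)\ge\tfrac13&&\text{at the slope test}.
\end{aligned}\tag{13}
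$$

Its *loss* is $\delta=1-Y_R$. The run is *aligned* if

$$\xi_k=a_k+p_k(Y_k-1)\quad\text{for some }p_k\in[a_k,2a_k]. \tag{14}$$

**Lemma 4 (Small loss forces a solution).** *Every run has $\delta\ge0$ and satisfies*

$$0\le1+L_k-Y_k\le\delta,\qquad |w_k|\,|u(\xi_k)-u(\theta_k)|\le\delta,\qquad \Gamma(\xi_2)\le4\delta/\varepsilon. \tag{15}$$

*There is a $c\in(0,1)$, depending only on $q$, with the following property. If the run is aligned and $\delta\le c\varepsilon^2$, then $m_0>0$, and $z=m/m_0$ satisfies*

$$A(z)\ge-\frac{\delta}{c\varepsilon^2\tau^2},\qquad \min\{z_i,z_j\}\le\frac{\delta}{c\varepsilon^2\tau^2}$$

*for every inequality and every exclusion.*

*Proof.* At a read, $\xi_k$ and $a_k$ lie on the same side of $\theta_k$. Monotonicity gives $w_ku(\xi_k)\le w_ku(\theta_k)$. Thus $1+L_k-Y_k$ increases by at least $|w_k||u(\xi_k)-u(\theta_k)|$ at a read, and by at least $\varepsilon\Gamma(\xi_2)/4$ at the slope test. It starts nonnegative and ends at $\delta$. This proves (15).

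Now let the run be aligned. Implied constants depend only on $q$. The slope test occurs at $\xi=\xi_2\in[1-2\delta,1]$. By (6), (15), and the Lipschitz bound,

$$u(\xi)-u(\xi-d)\ge qd-4\delta/\varepsilon\qquad(0\le d\le\varepsilon/3). \tag{16}$$

For small $c$, this gives $m_0\ge q\varepsilon/4$.

Let $\xi'$ be the probe point of test$(1,A)$. By (15),

$$u(\xi')\ge u(1+2\Delta)-\delta/\tau\ge u(\xi)-\delta/\varepsilon.$$

By (16), any $d\le\varepsilon/3$ with $\xi'\le\xi-d$ has $qd\le5\delta/\varepsilon$. For small $c$ this excludes $d=\varepsilon/3$, so $\xi'\ge1-O(\delta/\varepsilon)$. Alignment gives $\xi'\le1+p\tau A(m)$ with $p\ge1$. Hence

$$A(m)\ge-O(\delta/(\varepsilon\tau)). \tag{17}$$

For an exclusion, suppose $m_i\le m_j$, and let $s$ be the site of $z_{ij}$. Its left probe occurs at some $\xi^-\ge s-2s\delta$. Its right probe occurs at some $\xi^+\le s$. Therefore

$$s\,m_{ij}\le u(\xi^+)-u(\xi^-)+2s\delta/\tau\le2s\delta+2s\delta/\tau.$$

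Applying (17) to (11) gives $m_i=O(\delta/(\varepsilon\tau^2))$. Divide by $m_0$ and decrease $c$ if necessary. $\square$

### 4.3 Functions that encode solutions

Let $z$ be a solution with entries in $[0,1]$, and set $z_{ij}=q\tau z_i$ for the flags. A *ramp* is an interval on which $u$ has slope $q$. Put $e=\varepsilon f'(1)$.

We say that $u$ *encodes* $z$ if the following holds for each variable, with value $\zeta$ and site $s$. On $[s[-4],s[4]]$, the function $u$ has slope zero except on one ramp, which has length $se\zeta$ and an endpoint at $s$. This must be the right endpoint for $z_0$ and the left endpoint for a flag. The masses are then $m=qez$.

**Lemma 5 (Exact execution).** *Suppose that $u$ encodes a solution, vanishes on the negative half-line, and satisfies $u(x)\le5R\varepsilon x$ for $x>0$. Let $p_k\in[a_k,2a_k]$. Implement instruction $k$ by the slope test or by the read block with coefficient $w_kp_k$, and let $\nu_k$ be its nominal factor. Then this block maps*

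$$\xi_k=a_k+p_kL_k\quad\text{to}\quad\nu_k\bigl(\xi_k+p_k(L_{k+1}-L_k)\bigr).$$

*Proof.* We have $|L_k|\le6R^2\tau\varepsilon\le\varepsilon/2$, so $|\xi_k/a_k-1|\le\varepsilon$. The slope test starts at 1, where $\Gamma=0$.

We claim that $u(\xi_k)=u(\theta_k)$ at every read. For a read that is not a probe, the two points lie in the same interval of constancy. A left probe occurs at the left endpoint of its ramp. A right probe at site 1 has nonnegative load, so it occurs at or beyond the right endpoint. Finally, consider the right probe of a flag $z_{ij}$. If $z_i=0$, the ramp has length zero. Otherwise $z_j=0$, and

$$\xi_k=s+p_k\tau qez_i\ge s(1+ez_{ij}),$$

which is the right endpoint. This proves the claim.

It remains to check that the descents are flat. Each covers an interval of relative length at most $5nR\varepsilon\le\tau/20$ to the left of its input. For a left probe or the slope test, that input is the left endpoint of the ramp. For a right probe, it is at most $s(1+\varepsilon)/(1+\tau)<s(1-\varepsilon)$. In all cases it lies within relative distance $4\tau$ of the address, and the addresses of the other reads are at relative distance $\Delta$ or $3\Delta$ from their sites. Thus $u$ is constant on each interval, and the bounds of Section 3.2 are attained. $\square$

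Every block used in Lemma 5 has $\omega\le3\tau$. We also note that a regular slope test with input $\xi\ge0.9$ has $f'(\xi)\ge1/3$, because its first reflection crosses.

## 5 Hardness of the scalar worst case

**Theorem 6 (NP-hardness on the line).** *The following statements hold even for schedules with all steps in $(0,15]$.*

(i) *For every fixed rational $\mu\in(0,1)$, deciding whether $\operatorname{rate}_\mu(h)<1$ is coNP-complete.*

(ii) *Deciding whether $W(h)\ge1/2$ is NP-complete. For every fixed $\eta\in(0,1)$, it is NP-hard to distinguish schedules with $W(h)=1/2$ from those with $W(h)\le N^{\eta-1}$.*

Both parts follow from one construction.

**Proposition 7 (A schedule for a formula).** *Fix a rational $\mu\in[0,1)$. From a 3-CNF formula one can construct, in polynomial time, a schedule with steps in $(0,15]$ and a rational $\gamma>0$ with $1/\gamma$ polynomially bounded. Its map satisfies $|F(x)|\le|x|$ for all $f\in\mathcal F_\mu$. If the formula is satisfiable, some $f\in\mathcal F_\mu$ has $F(-1)=-1$ and $f(-1)=1/2$. Otherwise,*

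$$|F(x)|+\gamma G(F(x))\le|x|\qquad\text{for all }f\in\mathcal F_\mu\text{ and all }x. \tag{18}$$

*Proof.* Use a variable for each literal and an exclusion for each complementary pair. For each clause, require that its three variables sum to at least $z_0$. A satisfying assignment gives a solution with entries 0 and 1. Conversely, suppose that $z_0=1$ and the two bounds of Lemma 4 hold with error $1/5$. The literals with value above $1/5$ are then consistent and meet every clause.

Take $n=12$ and equality throughout (10). Put $a_R=a_0=1$. The schedule has $R$ *rounds*. Round $k$ consists of a reflection, the block of instruction $k$ with $p_k=a_k$, and the step

$$1+\frac{a_{k+1}}{\nu_ka_k}\in[2,15].$$

*The satisfiable case.* Let $u$ have only the ramps that encode a solution, with $e=\varepsilon/(1+q\varepsilon)$. Then $e=\varepsilon f'(1)$, and $u=0$ on $(-\infty,1-e]$. The first and last steps of each round start where $u=0$. Starting from $-1$, induction with Lemma 5 shows that round $k$ begins at $-a_k(1+L_k)$. Hence $F(-1)=-1$ and $f(-1)=1/2$.

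*Three kinds of round.* Now let $f$ be arbitrary. By (10),

$$(1+6\tau)\frac{a_{k+1}}{a_k}\le\lambda:=1+\frac1{200R}.$$

Consider a round with input $x$, descent input $x^\circ$, and output $x^+$. Call it *stalled* if its last step does not cross. Its other steps are at most 2, so a stalled round has

$$|x^+|+2G(x^+)\le|x|. \tag{19}$$

If the last step crosses, (4) and (7) give $|x^+|\le\lambda|x^\circ|$, with an extra factor $2/3$ if the descent is irregular. If the descent is regular but the opening reflection does not cross, then $G(x)\ge G(x^\circ)\ge|x^\circ|/2$, and so $|x^\circ|\le|x|/2$. Thus every round is stalled, or is regular with $|x^+|\le\lambda|x|$, or has $|x^+|\le\frac23\lambda|x|$.

*The upper bounds.* By scaling, start at $-1$. Choose a rational $\gamma\le c\varepsilon^2\tau^2/5$ within a constant factor of this bound, where $c$ comes from Lemma 4. If $|F(-1)|\le1-\gamma$, then (18) holds at $-1$. Assume instead that $|F(-1)|>1-\gamma$.

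All round boundaries then have magnitude in $[0.98,1.01]$, so the third kind of round cannot occur. A stalled round ends with $G\le0.015$. A regular round contains crossing reflections from $x$ and $x^\circ$, which have opposite signs and magnitudes in $[0.97,1.01]$. Since $G$ is 1-Lipschitz, such a round forces $G\ge0.44$ at every round boundary. Therefore either all rounds are stalled or all are regular.

If all are stalled, (19) gives (18). If all are regular, write $\xi_k=a_kY_k$ for the input of instruction $k$, and put $Y_R=|F(-1)|$. The table in Section 3.2 and (4) give the inequalities for $Y_{k+1}$ in (13). In particular, $Y_{k+1}\le(1+3\tau)Y_k$. Since $Y_0\le1$ and $Y_R>1-\gamma$, all $Y_k$ lie within $\Delta/2$ of one. We thus have an aligned run with loss below $\gamma$. Lemma 4 shows that $Y_R\le1$ and that the formula is satisfiable. $\square$

*Proof of Theorem 6.* For $\mu>0$, (18) gives $|F(x)|\le|x|/(1+\gamma\mu)$. Thus the rate is below one exactly when the formula is unsatisfiable. Theorem 1 supplies membership in coNP.

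For (ii), take $\mu=0$ and repeat the schedule $T$ times. A satisfiable formula gives $W=1/2$. For an unsatisfiable one, let $x^t$ be the iterate after $t$ periods, with $|x^0|\le1$. We claim that

$$G(x^T)\le200\,G(x^t)\qquad(t\le T).$$

If $x^t$ and $x^T$ have the same sign, this follows from $|x^T|\le|x^t|$. Otherwise, the first crossing after $x^t$ has output of magnitude at most $14G(x^t)$. The rest of its round multiplies this by at most 14, and the rest of its period by at most $\lambda^R<1.01$. Later periods do not increase it. This proves the claim.

Summing (18) now gives

$$f(x^T)\le|x^T|\,G(x^T)\le\frac{200}{\gamma T}.$$

A polynomially large $T$ makes this smaller than both $1/2$ and $N^{\eta-1}$, where $N$ is the total length.

Finally, [1, Theorem 1 and Section 3.3] express $W(h)$ as a maximum of explicit quadratics over order polytopes. They show that some maximizer solves a nonsingular rational linear system of polynomial size. This maximizer and its order certify $W(h)\ge1/2$, so the problem belongs to NP. $\square$

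## 6 Undecidability of the rate

**Theorem 8 (The scalar rate is undecidable).** *Fix rationals $\mu\in(0,1)$ and $r$ with*

$$1-\frac{\mu^{4/5}}{200}\le r<1.$$

*No algorithm decides, given a schedule $h$, whether $\operatorname{rate}_\mu(h)<r$. This remains true under the promise that $\operatorname{rate}_\mu(h)\le r$. In particular, for every fixed rational $\mu\in(0,400^{-5}]$, no algorithm decides whether a schedule accelerates.*

### 6.1 Turing machines as systems

A configuration of a deterministic one-tape Turing machine consists of a state and an arbitrary two-sided infinite tape with a scanned cell. The machine is *immortal* if it runs forever from some configuration. Hooper proved that no algorithm decides immortality [10].

We use the standard representation of half-tapes by real numbers, as in [11]. For the alphabet $\{0,\dots,B-1\}$, put $\phi_a(t)=(2a+t)/(2B)$. These maps send $[0,1]$ injectively onto disjoint subintervals. Label the states by distinct rationals in $[0,1]$.

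Suppose that the machine, in state $s$ and reading $a$, writes $a'$ and enters state $s'$. If it moves right, admit the transitions

$$(s,\ \alpha,\ \phi_a(\beta))\to(s',\ \phi_{a'}(\alpha),\ \beta),\qquad\alpha,\beta\in[0,1].$$

If it moves left, admit for each symbol $c$ the transitions

$$(s,\ \phi_c(\alpha),\ \phi_a(\beta))\to(s',\ \alpha,\ \phi_c(\phi_{a'}(\beta))),\qquad\alpha,\beta\in[0,1].$$

The resulting relation $\mathcal T\subset[0,1]^3\times[0,1]^3$ is a finite union of parallelograms with rational vertices.

An infinite computation gives an infinite path in $\mathcal T$: represent the half-tape $a_1a_2\cdots$ by $\lim_k\phi_{a_1}\circ\cdots\circ\phi_{a_k}(0)$. Conversely, along any path, disjointness and injectivity make the last two coordinates behave as stacks. Symbols removed without having been inserted determine part of an initial tape. A path of length $T$ therefore gives a computation of length $T$. Since the space of configurations is compact, arbitrarily long paths imply immortality.

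Form a system with variables $z_0$, two triples $\zeta,\zeta'$, and one weight for each vertex of each parallelogram. Require that the weights sum to $z_0$ and that $(\zeta,\zeta')$ is the weighted sum of the vertices. Place an exclusion between any two weights from different parallelograms. The solutions then describe exactly the points of $\mathcal T$, and their entries lie in $[0,1]$.

Add four *inherited* variables $\bar z_0,\bar\zeta'$ and the equations

$$z_0=\bar z_0,\qquad\zeta=\bar\zeta'. \tag{20}$$

Each equation is written as two inequalities. For a small $\rho>0$ chosen below, the site of an inherited variable is $1/\rho$ times the site of its unbarred counterpart. Call the reads at these four sites *high*. There are 32 high reads, whatever the machine. List (20) first among the inequalities, so that the last instruction is not high.

### 6.2 The schedule

We describe one period through *nominal positions*, beginning at 4 and ending at $4\rho$. A block of Section 3.2 multiplies the nominal position by $\nu$. Any other step, including a step inside $E$, multiplies it by $1-h$. The *ratio* of an iterate $x$ at nominal position $p$ is $y=x/p$.

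If $y>0$, a step $h>1$ from nominal position $p$ to $p'$ changes the ratio to

$$y'=y-\left(\frac1{|p|}+\frac1{|p'|}\right)U(x). \tag{21}$$

Its *charge* is the coefficient in parentheses if $p>0$, and zero if $p<0$. Steps inside descents carry no charge. Charges record losses caused by the values of $u$ inherited from smaller scales, which must later be repaid.

A *climb* from $\ell$ to $p\ge\ell$ consists of the steps $1+p/\ell$ and 2. Its charge is $1/\ell+1/p$. A *refund* of $K$ at $p>0$ is the step $Kp/(1+Kp)$. It gives

$$\frac1{p'}=\frac1p+K,\qquad y'=y+Ku(x). \tag{22}$$

Fix an even $n\ge\max\{16,12/\mu^3\}$. Put $\Delta=\min\{10^{-4}R^{-2},\mu/3\}$ and define $\tau$ by (10). We will choose a large even $P\ge n$ and then a large period length $N$. Set

$$\varepsilon=\frac{\tau}{100PR},\qquad\rho=r^N,\qquad J=\left\lceil\log_2\frac1{\rho P}\right\rceil,\qquad b^*=\frac{2Rq\varepsilon\rho}{1-\rho}.$$

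*Transfers.* A transfer to scale $\sigma\in\{1,\rho\}$ starts at a nominal position $\ell\sigma/\rho$, where $1/(2n)\le\ell\le1/4$. It may carry charges from earlier steps. It first applies $J$ copies of $E$, reaching a position $p\in[P\sigma/(4n),P\sigma/4]$.

Let $K'$ be the sum of the carried charges, the charges in these copies, and $1/p$. Define $p'$ by

$$\frac{P+2}{p'}+K'=\frac1{4\sigma}. \tag{23}$$

The transfer climbs to $p'$, applies $D_0$ with $P$ reflections in place of $n$, and refunds the total charge $K=K'+1/p'$. By (22) and (23), it ends at $4\sigma$.

*The period.* Start at 4 and apply $D_0$, reaching $\ell_{-1}=4/(n+1)$. For $k=0,\dots,R-1$, do the following.

1. Climb from $\ell_{k-1}$ to $p_k$.
2. Apply the block of instruction $k$, as in Lemma 5.
3. If the instruction is high, transfer to scale 1 with no carried charge, apply $D_0$, and put $\ell_k=4/(n+1)$. Otherwise put $\ell_k=\nu_kp_k$.

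The positions $p_k$ and the accumulated charges $K_k$ of the climbs in item 1 are defined by $K_{-1}=0$ and

$$K_k=K_{k-1}+\frac1{\ell_{k-1}}+\frac1{p_k},\qquad p_k(1-K_kb^*)=a_k. \tag{24}$$

After substitution, the second equation is linear in $p_k$. Following the last instruction, pad with pairs of reflections so that the whole period will have length $N$. Finish with a transfer to scale $\rho$, carrying $K_{R-1}$ and the charges of the padding.

*The choice of $P$ and $N$.* For $\rho\le1/3$, induction in (24) gives

$$K_k\le4n(k+1),\qquad a_k\le p_k\le(1+\Delta/8)a_k,\qquad\frac1{2n}\le\ell_k\le\frac14.$$

These bounds also put the start of each transfer in the required range. The charges in the $J$ copies of $E$ form a geometric sum, and each carried step has charge at most $4n$. Hence $\sigma K'$ and $\sigma K$ are at most $C/P+4nN\rho$, where $C$ is computable from $\mu$.

Choose $P$ and then $N$ so large that $\rho\le1/(32P)$ and the following hold.

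(a) In every transfer, $\sigma K'$ and $\sigma K$ are at most $10^{-4}\Delta$. In particular, $4(P+2)\sigma\le p'\le5(P+2)\sigma$, and the refund starts in $[4\sigma,5\sigma]$.

(b) Every step whose charge is refunded at scale $\sigma$ starts at a nominal position in $[16\sigma,\sigma/(4\rho)]$. The position $p'$ also lies in this interval.

Without padding, the period has $N_0+33J|E|$ steps, where $N_0$ is independent of $N$. Since $\ln(1/r)\le\mu^{4/5}/199$,

$$33J|E|\le132\,\mu^{-4/5}N\log_2(1/r)<0.96N.$$

The length $|E|$ is even, so padding is possible for all large $N$ with the parity of $N_0$. All these choices are effective, and all steps are positive rationals.

### 6.3 The worst case of a period

**Lemma 9 (Upper bound and equality).** *For every $f\in\mathcal F_\mu$, one has $|F(4)|\le4\rho$. If equality holds, then $F(4)=4\rho$, $m_0>0$, and $m/m_0$ solves the system.*

*Proof.* Divide the period into instruction blocks, other descents, copies of $E$, refunds, and single steps of size at least 2.

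By (8), an instruction block multiplies $|y|$ by at most $1+6\tau$. By (a), each of the 33 refunds multiplies it by at most $1+\Delta/2000$. The other pieces do not increase it, by (4), (8), and Lemma 3. The product of all these bounds is at most $1+\Delta/10$.

An irregular piece contributes an extra factor of at most $\max\{1-\mu/3,144/145\}\le1-\Delta$. For a single step of size at least 2, this follows from (4) and $G(x)\ge\mu|x|$.

Suppose that $|F(4)|\ge4\rho$. The trajectory must then be regular. The ratios between pieces are positive and lie within $\Delta/10$ of one. By (21), so do the ratios inside each copy of $E$.

By (a) and (b), every step whose charge is refunded at scale $\sigma$ starts above $8\sigma$, while the refund starts below $8\sigma$. Each such step therefore lowers the ratio by at least its charge times $u(8\sigma)$. The refund raises it by at most $Ku(8\sigma)$. In particular, a transfer to scale 1 does not increase the ratio.

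Let $y_k$ be the ratio at the input $\xi_k=p_ky_k$ of instruction $k$. Put

$$b=u(8\rho),\qquad Y_k=y_k+K_kb\quad(k<R),\qquad Y_R=\frac{F(4)}{4\rho}.$$

The preceding comparisons and the table in Section 3.2 show that these numbers form a run. Lemma 4 gives $Y_R\le1$. Hence $F(4)=4\rho$, and the loss is zero.

It remains to prove that the run is aligned. Instructions 0 and 3 are right probes at site 1, and instruction 2 is the slope test. All three have zero load. By (15) and (24),

$$\xi_k=\frac{1-K_kb}{1-K_kb^*},\qquad k=0,2,3. \tag{25}$$

Since $\Gamma(\xi_2)=0$, the function $u$ is strictly smaller than $u(\xi_2)$ to the left of $\xi_2$. On the other hand, $u(\xi_0)=u(\xi_3)=u(1+2\Delta)\ge u(\xi_2)$. Therefore $\xi_2\le\min\{\xi_0,\xi_3\}$.

Now $K_0<K_2<K_3$, and the fraction in (25) is strictly monotone in $K_k$ unless $b=b^*$. Hence $b=b^*$, and (24) gives (14). The conclusion follows from Lemma 4 with $\delta=0$. $\square$

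**Lemma 10 (An infinite path attains the bound).** *If $\mathcal T$ has an infinite path, some $f\in\mathcal F_\mu$ satisfies $F(4\rho^t)=4\rho^{t+1}$ for all $t\ge0$.*

*Proof.* Index the transitions of the path by $t=-1,0,1,\dots$. For each one, choose values of the non-inherited variables that describe it. Put $e=\varepsilon(1-b^*)/(1+q\varepsilon)$.

At level $t$, place the ramps of Section 4.3 for these values, scaled by $\rho^t$. Add a ramp starting at $\frac32\rho^t$ that brings the total rise of $u$ at this level to $2Rq\varepsilon\rho^t$. All ramps of level $t$ lie in $[(1-\varepsilon)\rho^t,2\rho^t]$. Let $u$ have slope zero elsewhere, with $u(0)=0$. This defines a function $f\in\mathcal F_\mu$.

For $t\ge0$, put $u_t(x)=\rho^{-t}u(\rho^tx)$. Summing over the lower levels gives

$$u_t(8\rho)=b^*,\qquad u_t(1)=b^*+qe,\qquad\varepsilon(1-u_t(1))=e.$$

Thus $u_t$ encodes a solution, with (20) supplied by the preceding transition. It satisfies the other hypotheses of Lemma 5 as well. It is constant on $[2\sigma,\sigma/(2\rho)]$ for $\sigma\in\{1,\rho\}$.

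Run the period from 4 with $u_t$. We claim inductively that, between pieces and inside copies of $E$, the ratio equals one plus the current load, minus each outstanding charge times $u_t(8\sigma)$. Here $\sigma$ is the scale at which that charge will be refunded. By (a) and $u_t(x)\le5R\varepsilon x$, this expression stays within $\Delta$ of one.

By (a) and (b), every charged step and every refund then starts where $u_t=u_t(8\sigma)$. Steps from negative points start where $u_t=0$. Descents outside the instruction blocks lie in the same intervals of constancy and have relative length at most $5PR\varepsilon$. They are therefore flat. All these steps preserve the claim.

By (24), instruction $k$ starts at $p_k(1+L_k-K_kb^*)=a_k+p_kL_k$. Lemma 5 shows that it also preserves the claim.

At the end, the load is zero and all charges have been refunded. The final ratio is one, and rescaling proves the lemma. $\square$

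*Proof of Theorem 8.* Given a Turing machine, construct the schedule above. Lemma 9 and scaling give $C_T\le\rho^T=r^{TN}$, so the rate is at most $r$. If the machine is immortal, Lemma 10 shows that the rate equals $r$.

Conversely, suppose that the rate equals $r$. By (3), $C_T=\rho^T$ for every $T$. Choose a maximizing function and rescale it to start at 4. Each of its first $T$ periods attains the bound in Lemma 9. Hence the masses of $u_t(x)=\rho^{-t}u(\rho^tx)$, divided by their entry $m_0>0$, solve the system for $0\le t<T$.

By (12), the inherited masses of $u_{t+1}$ are the masses of $z_0$ and $\zeta'$ for $u_t$. Equation (20) therefore joins these solutions into a path of length $T$ in $\mathcal T$. Since $T$ is arbitrary, the machine is immortal.

The rate is thus below $r$ exactly when the machine is not immortal, and Hooper's theorem applies. Finally, if $\mu\le400^{-5}$, then

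$$1-\frac{1-\mu}{1+\mu}\le2\mu\le\frac{\mu^{4/5}}{200}.$$

The rate of the best constant step is then an admissible threshold. $\square$

**Corollary 11 (Limits of certification).** *Fix $\mu$ and $r$ as in Theorem 8. Among schedules with rate below $r$, the least $T$ with $C_T(h)<r^{TN}$ is not bounded by any computable function of $h$. No sound system of finite, algorithmically checkable certificates proves $\operatorname{rate}_\mu(h)\ge r$ for every schedule for which this is true.*

*Proof.* Each $C_T$ is computable by Theorem 1, so a computable bound on $T$ would decide the threshold problem. Given a complete system of certificates, one could search simultaneously for a certificate and for a $T$ with $C_T<r^{TN}$. Exactly one search would succeed, which would again decide the problem. $\square$
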